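# A Sharp Threshold for Model-Based Temporal Difference Control with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Greedy Model-Based TD(λ) is analyzed for arbitrary bounded linear features. Let $\chi$ be the largest number of standard deviations by which a change of action can shift the mean of a function of the next state. We show that its critical value is $\chi_\lambda=\sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)}/\gamma$. Below it, with a small constant learning rate, the long-run loss per step is at most a multiple of the approximation error, plus a term that vanishes with the rate. If the problem is also finite and irreducible and the features represent the optimal values, suitable decreasing rates give convergence to these values with probability one. Above the threshold there are such problems on which the worst policy stays greedy forever, with probability arbitrarily close to one. The threshold decreases in $\lambda$, so in this worst-case sense bootstrapping makes control more robust. For TD(0) with representable optimal values, we also find the critical discount factor of every finite transition model in which all policies are irreducible.**

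## I. Introduction

An agent that knows the dynamics of its environment only needs state values, since it can choose its actions by looking one step ahead. Combined with Temporal Difference (TD) learning [2], this is the method behind TD-Gammon [3]. Van Hasselt and Wiering [1] proved that it finds the optimal policy when the values are kept in a table and updated by TD(0). They did not treat eligibility traces, and they named linear function approximation as the next problem.

For a fixed policy, linear TD(λ) converges, and its error bound is best at the Monte Carlo end $\lambda=1$ [4]. For a greedy policy there is no general guarantee. Moreover, in control experiments $\lambda=1$ tends to do poorly. Sutton and Barto asked whether bootstrapping methods merely learn faster or learn a better solution [5, Sec. 8.6].

We address both problems through a number $\chi$ that compares the effect of the actions with that of chance. We obtain the following results for the unmodified algorithm.

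- If $\chi<\chi_\lambda$, the loss per step is at most $6\gamma\chi\varepsilon/(1-\chi/\chi_\lambda)$, where $\varepsilon$ is the approximation error, plus terms due to initialization, learning rate and exploration (Theorem 1). This needs bounded features and a small learning rate, but no mixing assumption. It also covers self-play in turn-based zero-sum games.
- If in addition the problem is finite and irreducible and $V^*$ is representable, decreasing rates and vanishing exploration give convergence to $V^*$ (Theorem 2). This is false for every bound on $\chi$ larger than $\chi_\lambda$ (Theorem 3).
- For TD(0), each finite transition model with irreducible policies has an explicit critical discount factor. Below it, convergence holds for all rewards and all features that represent $V^*$. Above it, convergence fails for some of them (Theorems 2 and 4).

The threshold is of order $\sqrt{1-\gamma}$ for TD(0) and of order $1-\gamma$ for TD(1). In particular, there are problems with a perfect feature on which TD(0) finds the best policy and TD(1) keeps the worst.

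The condition $\chi<\chi_\lambda$ is restrictive. It describes noisy systems that are steered by many small decisions, and it excludes board games in which different moves lead to disjoint sets of positions. Theorem 3 shows that the bound cannot be raised.

The next section gives the setting and earlier work. Section III proves the guarantees and Section IV constructs the failures.

## II. Reinforcement Learning

We consider a Markov Decision Process (MDP) $(S,A,R,T)$ with discount factor $0<\gamma<1$, where:

- $S$ is the state space. It is finite, except that Theorem 1 allows any measurable space.
- $A$ is a finite set of actions.
- $T(s,a,\cdot)$ is the distribution of the next state. We write $P_af(s)$ for the mean of $f$ under it, and $P_\pi f(s)=P_{\pi(s)}f(s)$.
- Given the past and the transition, the reward $r_t$ has mean $R(s_t,a_t,s_{t+1})$ and second moment at most $\bar R^2$.

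The agent follows a single trajectory. We write $E_t$ for the expectation given everything up to and including $a_t$. We call a finite model *irreducible* if every deterministic stationary policy $\pi$ gives an irreducible chain, and we denote its stationary distribution by $\mu_\pi$.

### A. Values and Losses

Let $V^*$ and $Q^*$ be the optimal value functions. The loss at time $t$ is

$$g_t=V^*(s_t)-Q^*(s_t,a_t),\qquad |g_t|\le \bar g=2\bar R/(1-\gamma).$$

The discounted return from time $t$ falls short of $V^*(s_t)$ by $\sum_k\gamma^kE\{g_{t+k}\}$ in expectation.

In Section III some states may belong to a minimizing player who uses the same value function. Then $V^*$ and $Q^*$ are the minimax values, and $|g_t|$ is the mistake of the player to move.

### B. Learning the Values

Let $V_t(s)=\theta_t\cdot\phi(s)$, with features of Euclidean norm $|\phi(s)|\le1$. For $\lambda\in[0,1]$ put $\beta=\gamma\lambda$. TD(λ) is

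$$\begin{aligned}\delta_t&=r_t+\gamma V_t(s_{t+1})-V_t(s_t),\\ z_t&=\beta z_{t-1}+\phi(s_t),\qquad z_{-1}=0,\\ \theta_{t+1}&=\theta_t+\alpha_t\delta_tz_t.\end{aligned}\tag{1}$$

The trace satisfies $|z_t|\le L=1/(1-\beta)$.

Tsitsiklis and Van Roy [4] analyzed (1) for a fixed policy. In control, fixed points need not exist [6], and greedy policies can oscillate or settle on poor behavior [7]. Linear Q-learning can have a spurious solution even when $Q^*$ is representable [8].

Positive results either establish a bounded region [9], [10], or require the policy to be Lipschitz in the weights with a small constant [11]–[13], which excludes greedy selection. Optimal stopping is a special case in which control converges [14]. The closest loss bound to ours is that of Van Roy [15]. It needs no condition on the transitions, but it concerns fixed points of TD(0) with state aggregation.

### C. Selecting Actions

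An action is *greedy* if it maximizes the expectation of $R(s_t,a,s')+\gamma V_t(s')$ under the model, or minimizes it in a state of the minimizing player. Ties are broken arbitrarily.

Let $I_t=1$ if $a_t$ is not greedy and $I_t=0$ otherwise. An $\eta_t$-greedy agent takes a uniformly random action with probability $\eta_t$ and a greedy action otherwise.

### D. Skill and Chance

Let $\chi$ be the least constant such that, for all $s,a,b$ and all bounded $f$,

$$|P_bf(s)-P_af(s)|\le\chi\sqrt{P_af^2(s)-(P_af(s))^2}.\tag{2}$$

Thus $\chi^2$ is the largest chi-square divergence between the next-state distributions of two actions. It does not depend on rewards or features. We define

$$w=\sqrt{(1-\gamma^2)(1-\beta^2)},\qquad \chi_\lambda=w/\gamma,\qquad \rho=\chi/\chi_\lambda .$$

As an example, let $s'=s+\tau b(s,a)+\sqrt\tau\,\mathcal N(0,I)$ and $\gamma=e^{-\kappa\tau}$, and let $v$ be the largest distance between the drifts of two actions. Then $\chi^2=e^{v^2\tau}-1$. The condition $\chi<\chi_0$ reads $v^2<2\kappa$, for every time step $\tau$. The condition $\chi<\chi_1$ reads $v^2<(4+o(1))\kappa^2\tau$, and is lost as decisions become more frequent.

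That noise can make a controlled Bellman equation coercive is classical for diffusions [16], and Mou [17] has used it for value learning. The new points here are the exact threshold, its dependence on $\lambda$, and the guarantees for the online greedy algorithm.

For a finite irreducible model we also define

$$\omega=\max_\pi\ \max_{f\ge0,\,f\ne0}\ \frac{\sum_s\mu_\pi(s)f(s)\max_aP_af(s)}{\sum_s\mu_\pi(s)f(s)^2}.\tag{3}$$

This number is finite even if $\chi$ is not. By (2) and the Cauchy–Schwarz inequality, $\omega\le\sqrt{1+\chi^2}$.

## III. Convergence

We follow the distance from $\theta_t$ to a comparison vector along the trajectory, as Schapire and Warmuth did for prediction [18]. We first bound the mistakes of a greedy agent.

*Lemma 1:* If $a_t$ is greedy, then $|g_t|$ is at most $\gamma\chi$ times the conditional standard deviation of $(V_t-V^*)(s_{t+1})$.

*Proof:* Put $f=V_t-V^*$. The lookahead value of $a$ is $Q^*(s_t,a)+\gamma P_af(s_t)$. Comparing $a_t$ with an optimal action $a^*$ gives, for either player,

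$$|g_t|\le\gamma|P_{a_t}f(s_t)-P_{a^*}f(s_t)|.$$

Now apply (2). ■

### A. Z Values

Fix a vector $\bar\theta$ and put

$$x_t=\theta_t-\bar\theta,\qquad U_t(s)=x_t\cdot\phi(s),\qquad h=\bar\theta\cdot\phi-V^*.$$

Then $V_t-V^*=U_t+h$. We measure the error through the trace:

$$Z_t^-=x_t\cdot z_{t-1},\qquad Z_t=x_t\cdot z_t,\qquad Z_t^+=x_t\cdot z_{t+1}.$$

These values only serve the analysis. They satisfy

$$U_t(s_t)=Z_t-\beta Z_t^-,\qquad U_t(s_{t+1})=Z_t^+-\beta Z_t,\tag{4}$$

$$|x_{t+1}|^2=|x_t|^2+2\alpha_t\delta_tZ_t+\alpha_t^2\delta_t^2|z_t|^2.\tag{5}$$

Put $m=1+\gamma\beta$ and $c=(\gamma+\beta)/m$, so that $m^2(1-c^2)=w^2$. The central object is the positive definite form

$$\begin{aligned}q(y,y')&=\tfrac m2(y^2+y'^2)-(\gamma+\beta)yy'\\&=\tfrac{w^2}{2m}\,y^2+\tfrac m2(y'-cy)^2.\end{aligned}\tag{6}$$

For $\lambda=0$ it is the familiar mixture of a squared error and a Dirichlet form [19].

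*Lemma 2:* Let $K^2=(1-\gamma\beta)/(1-\gamma^2)$, so that $K\ge1$. Then

$$(y'-\gamma y)^2\le2q(y,y'),\qquad (y'-\beta y)^2\le2K^2q(y,y').$$

*Proof:* Write $y'-ky=(y'-cy)+(c-k)y$. By (6) and Cauchy–Schwarz,

$$(y'-ky)^2\le\tfrac2m\Big(1+\tfrac{m^2(c-k)^2}{w^2}\Big)q(y,y').$$

For $k=\gamma$ we have $m(c-k)=\beta(1-\gamma^2)$, and the factor equals $2(1-\gamma\beta)/(1-\beta^2)\le2$. For $k=\beta$ we have $m(c-k)=\gamma(1-\beta^2)$, and the factor equals $2K^2$. ■

Let $q_t=q(Z_t,Z_t^+)$, $\bar q_t=E_t\{q_t\}$ and $\varepsilon_t^2=E_t\{h(s_{t+1})^2\}$. Define

$$\begin{aligned}W_t&=\beta Z_t^-Z_t-\tfrac m2Z_t^2-Z_th(s_t),\\ W_t^+&=\beta Z_tZ_t^+-\tfrac m2(Z_t^+)^2-Z_t^+h(s_{t+1}).\end{aligned}$$

So $W_t^+$ is $W_{t+1}$ evaluated with $x_t$ in place of $x_{t+1}$.

*Lemma 3:* If $\rho<1$, then

$$|g_t|\le\gamma\chi\big(\sqrt{2\bar q_t}+\varepsilon_t\big)+\bar gI_t,\tag{7}$$

$$E_t\{\delta_tZ_t+W_t^+-W_t\}\le-(1-\rho)\bar q_t+(\sqrt2+2\rho)\,\varepsilon_t\sqrt{\bar q_t}+\bar g|Z_t|I_t.\tag{8}$$

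*Proof:* Let $\delta_t^*=r_t+\gamma V^*(s_{t+1})-V^*(s_t)$, which has $E_t\{\delta_t^*\}=-g_t$. Then

$$\delta_t=\delta_t^*+\gamma U_t(s_{t+1})-U_t(s_t)+\gamma h(s_{t+1})-h(s_t).\tag{9}$$

Substituting (4) and collecting terms gives the identity

$$\delta_tZ_t+W_t^+-W_t=\delta_t^*Z_t-q_t-h(s_{t+1})(Z_t^+-\gamma Z_t).\tag{10}$$

By Lemma 2, the last term has conditional mean at most $\varepsilon_t\sqrt{2\bar q_t}$ in absolute value.

Let $\sigma_t$ be the conditional standard deviation of $U_t(s_{t+1})$. By (4) it is also that of $Z_t^+$. Hence (6) gives

$$\bar q_t\ge\tfrac{w^2}{2m}Z_t^2+\tfrac m2\sigma_t^2\ge w|Z_t|\sigma_t.$$

Since $1\le m\le2$, we also have $\sigma_t\le\sqrt{2\bar q_t}$ and $w|Z_t|\le2\sqrt{\bar q_t}$.

By Lemma 1, $|g_t|\le\gamma\chi(\sigma_t+\varepsilon_t)+\bar gI_t$, which proves (7). Finally, $\gamma\chi=\rho w$, so

$$|g_tZ_t|\le\rho\bar q_t+2\rho\,\varepsilon_t\sqrt{\bar q_t}+\bar g|Z_t|I_t.$$

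Together with (10) this proves (8). ■

### B. Including approximation errors

When $V^*$ is not representable the weights need not converge, so we bound time averages.

*Theorem 1:* Assume $\chi<\chi_\lambda$. There are $\alpha^*>0$ and $C$, depending only on $\gamma,\lambda,\rho$ and $\bar R$, with the following property. Run (1) with a constant rate $0<\alpha\le\alpha^*$. For any $n\ge1$ and any $\bar\theta$, put

$$\varepsilon^2=\frac1n\sum_{t=0}^{n}E\{(\bar\theta\cdot\phi(s_t)-V^*(s_t))^2\},$$

$$\Delta=\frac{|\theta_0-\bar\theta|}{\sqrt{\alpha n}}+\sqrt\alpha+\Big(\frac1n\sum_{t<n}\Pr(I_t=1)\Big)^{1/2}.$$

Then

$$\Big(\frac1n\sum_{t<n}E\{g_t^2\}\Big)^{1/2}\le\frac{6\gamma\chi}{1-\rho}\,\varepsilon+C\Delta,\tag{11}$$

$$\Big(\frac1n\sum_{t<n}E\{(V_t-V^*)(s_{t+1})^2\}\Big)^{1/2}\le\frac{6K}{1-\rho}\,\varepsilon+C\Delta.\tag{12}$$

*Proof:* The constant $C$ may change from line to line, and $\alpha^*\le1$ is reduced as needed. Let

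$$D=\sum_{t<n}E\{q_t\},\qquad M=\sum_{t<n}E\{\delta_t^2\},\qquad J=\sum_{t<n}\Pr(I_t=1).$$

These sums are finite. We need three estimates.

First, replacing $x_t$ by $x_{t+1}$ changes $Z_t$ and $Z_t^+$ by at most $\alpha L^2|\delta_t|$. Since $q$ is positive definite,

$$|W_{t+1}-W_t^+|\le C\alpha\big(\delta_t^2+q_t+h(s_{t+1})^2\big).$$

Second, if $8\alpha L^2\le1$, then

$$|W_t|\le2L^2|x_t|^2+L|x_t||h(s_t)|\le\frac{|x_t|^2}{2\alpha}+\alpha L^2h(s_t)^2.$$

Third, $U_t(s_{t+1})^2\le2K^2q_t$ by (4) and Lemma 2, and $|U_{t+1}(s_{t+1})-U_t(s_{t+1})|\le\alpha L|\delta_t|$. So (9) gives

$$M\le C(n+|x_0|^2+D+n\varepsilon^2+\alpha^2M).$$

For small $\alpha$ the last term can be absorbed into the left side.

Now sum (8) over $t<n$ and take expectations. By (5),

$$\sum_{t<n}E\{\delta_tZ_t\}\ge\frac{E\{|x_n|^2\}-|x_0|^2}{2\alpha}-\frac{\alpha L^2}2M.$$

The $W$ terms telescope by the first estimate. By the second, the term $E\{|x_n|^2\}/(2\alpha)$ absorbs the part of $W_n$ that depends on $x_n$. Using the third estimate, $Z_t^2\le C\bar q_t$ and Cauchy–Schwarz, we obtain

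$$(1-\rho-C\alpha)D\le\big((\sqrt2+2\rho)\varepsilon\sqrt n+C\sqrt J\big)\sqrt D+C\Big(\frac{|x_0|^2}\alpha+\alpha n+\alpha n\varepsilon^2\Big).$$

An inequality $D\le u\sqrt D+v$ with $u,v\ge0$ implies $\sqrt D\le u+\sqrt v$. Because $\sqrt2(\sqrt2+2\rho)<5$, a small enough $\alpha^*$ gives

$$\sqrt{2D/n}\le\frac{5\varepsilon}{1-\rho}+C\Delta.$$

Now (11) follows from (7) and the triangle inequality. Likewise, (12) follows from $V_t-V^*=U_t+h$ and $U_t(s_{t+1})^2\le2K^2q_t$. ■

The constants do not depend on the number of states, actions or features. For a greedy agent with $\alpha=n^{-1/2}$ we have $\Delta=O(n^{-1/4})$. The factor $K$ in the value error improves as $\lambda$ grows, in agreement with [4]. The loss bound (11) contains no such factor, and there a larger $\lambda$ only increases $\rho$.

### C. Convergence to the optimal policy

We use the theorem of Robbins and Siegmund [20]. Suppose that nonnegative adapted variables satisfy $E\{Y_{k+1}\mid\mathcal F_k\}\le(1+a_k)Y_k-b_k+c_k$, and that $\sum_k(a_k+c_k)<\infty$ with probability one. Then, with probability one, $Y_k$ converges and $\sum_kb_k<\infty$.

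*Theorem 2:* In a finite irreducible model, make the following assumptions:

1. $V^*=\theta^*\cdot\phi$ for some $\theta^*$.
2. The rates are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
3. $\sum_t\alpha_t\Pr(I_t=1)<\infty$.
4. Either $\chi<\chi_\lambda$, or $\lambda=0$ and $\gamma\omega<1$.

Then for every $\theta_0$, with probability one, $V_t\to V^*$ and eventually every greedy action is optimal.

Assumption 3 allows both the greedy agent and the $\eta_t$-greedy agent with $\eta_t=1/(t+1)$.

*Proof:* Take $\bar\theta=\theta^*$, so that $h=0$. We may choose $\theta^*$ such that $x_0$ lies in the span of the vectors $\phi(s)$. All $x_t$ then lie in this span, and on it $\max_s(x\cdot\phi(s))^2\ge c_0|x|^2$ for some $c_0>0$.

There is a $p>0$ such that, however actions are chosen, any given state is visited within the next $|S|$ steps with probability at least $p$. To see this, start with the set containing that state. Repeatedly add every state all of whose actions reach the set with positive probability. If this stopped before exhausting $S$, some policy would keep the complement closed, contradicting irreducibility.

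Fix a block length $N$, and let $\mathcal H_t$ be the history up to $s_t$. Write $O_t$ for any quantity bounded by $C_N\alpha_t(1+|x_t|^2)$. From (1),

$$E\{|x_u-x_t|^2\mid\mathcal H_t\}\le C_N\alpha_t^2(1+|x_t|^2),\qquad t\le u\le t+N.$$

So in the expectations below, $x_u$ can be replaced by $x_t$ at a cost $O_t$. We claim that, with $\kappa>0$ and $C_0$ independent of $N$,

$$E\Big\{\sum_{u=t}^{t+N-1}\delta_uZ_u\,\Big|\,\mathcal H_t\Big\}\le(C_0-\kappa N)|x_t|^2+\bar gL|x_t|\,E\Big\{\sum_{u=t}^{t+N-1}I_u\,\Big|\,\mathcal H_t\Big\}+O_t.\tag{13}$$

Suppose first that $\chi<\chi_\lambda$, and sum (8) over the block. The $W$ terms telescope to at most $4L^2|x_t|^2+O_t$. By Lemma 2, $q_u\ge U_u(s_{u+1})^2/(2K^2)$. In each stretch of $|S|$ steps, the state that maximizes $U_t^2$ is visited with probability at least $p$. Hence the expected sum of the $q_u$ is at least

$$\lfloor N/|S|\rfloor\,\frac{pc_0}{2K^2}\,|x_t|^2-O_t,$$

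which gives (13).

Suppose next that $\lambda=0$ and $\gamma\omega<1$. For $f=|x\cdot\phi|$ put $F_x=\gamma f\max_aP_af-f^2$. Every lookahead value differs from the corresponding $Q^*$ value by at most $\gamma\max_aP_a|U_u|$. So the greedy lookahead value differs from $V^*$ by at most this amount. Using this on greedy steps, and (9) on the others, gives

$$E_u\{\delta_uZ_u\}\le F_{x_u}(s_u)+\bar g|Z_u|I_u.$$

By (3), the stationary mean of $F_x$ under every deterministic policy is at most $-\kappa|x|^2$, for some $\kappa>0$. The average-reward optimality equation

$$G^*+\psi=F_x+\max_aP_a\psi$$

has a solution in which $G^*$ is the largest of these means [21, Ch. 8]. Expected hitting times are at most $|S|/p$, so the span of $\psi$ is at most $C_0|x|^2$. Thus, under any choice of actions, the expected sum of $F_x$ over $N$ steps is at most $(C_0-\kappa N)|x|^2$. Taking $x=x_t$ gives (13) again.

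Choose $N$ with $\kappa N-C_0\ge2$. The middle term of (13) is at most $|x_t|^2+C_NE\{\sum_uI_u\mid\mathcal H_t\}$. Sum (5) over the block, and put $\nu_t=\alpha_t^2+\alpha_t-\alpha_{t+N}$ to account for the second-order terms and the variation of the rate. We get

$$E\{|x_{t+N}|^2\mid\mathcal H_t\}\le(1-2\alpha_t)|x_t|^2+C_N\nu_t(1+|x_t|^2)+C_NE\Big\{\sum_u\alpha_uI_u\,\Big|\,\mathcal H_t\Big\}.$$

Along $t=0,N,2N,\dots$ the $\nu_t$ are summable, and so are the last terms by assumption 3. By [20], $|x_{kN}|^2$ converges and $\sum_k\alpha_{kN}|x_{kN}|^2<\infty$. Since $\sum_k\alpha_{kN}=\infty$, the limit is zero.

Also $\alpha_tr_t\to0$ with probability one, because $\sum_tE\{\alpha_t^2r_t^2\}<\infty$. So the movement within blocks vanishes and $x_t\to0$. The last claim follows because $S$ and $A$ are finite. ■

## IV. A Failure of Convergence above the Threshold

In this section there is a single maximizing player and a single feature. We fix rates as in assumption 2 of Theorem 2, deterministic exploration probabilities with $\sum_t\alpha_t\eta_t<\infty$, and a number $\zeta>0$. The agent is $\eta_t$-greedy and starts from $\theta_0=0$.

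We first give conditions under which a bad policy traps the agent.

*Lemma 4:* Let $\pi$ and $\pi'$ be deterministic policies in a finite irreducible model, and allow only the actions $\pi(s)$ and $\pi'(s)$ in state $s$. Let $\phi:S\to\mathbb R$ and $G=\gamma(P_{\pi'}\phi-P_\pi\phi)$. Assume:

1. $G(s)>0$ wherever $\pi(s)\ne\pi'(s)$.
2. There is a function $Z$ such that $|z_t-Z(s_t)|\le C\beta^{t+1}$ on every trajectory.
3. $\Gamma>\Lambda>0$, where
$$\Lambda=\sum_s\mu_\pi(s)Z(s)\big(\phi(s)-\gamma P_\pi\phi(s)\big),\qquad\Gamma=\sum_s\mu_\pi(s)Z(s)G(s).$$

Then, after rescaling $\phi$, there are rewards for which $V^*=\theta^*\phi$ and action $\pi(s)$ has loss $G(s)$, such that with probability at least $1-\zeta$:

- $\pi$ is the unique greedy policy at all times, and
- $\theta_t\to\theta^*-\Gamma/\Lambda$.

*Proof:* We use rewards in the form of potential-based shaping [22]:

$$r_t=\theta^*\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)-G(s_t)\mathbf 1\{a_t=\pi(s_t)\}.$$

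Then $\theta^*\phi$ solves the optimality equation, and $\pi(s)$ has loss $G(s)$. Put $x_t=\theta_t-\theta^*$. The lookahead value of $\pi'(s)$ exceeds that of $\pi(s)$ by $(x_t+1)G(s)$. So $\pi$ is the unique greedy policy while $x_t<-1$.

Consider an auxiliary agent that follows $\pi$ on all its non-exploratory steps. Its trajectory does not depend on $\theta^*$, and

$$x_{t+1}=(1-\alpha_t\Lambda_t)x_t-\alpha_t\Gamma_t,$$

where $\Lambda_t=z_t(\phi(s_t)-\gamma\phi(s_{t+1}))$ and $\Gamma_t=z_tG(s_t)\mathbf 1\{a_t=\pi(s_t)\}$. Scale $\phi$ down so that $|\phi|\le1$ and $\alpha_t|\Lambda_t|\le1/2$. This leaves $\Gamma/\Lambda$ unchanged.

We show that $\sum_t\alpha_t(\Lambda_t-\Lambda)$ and $\sum_t\alpha_t(\Gamma_t-\Gamma)$ converge with probability one. Replacing $z_t$ by $Z(s_t)$ causes a summable error. Exploratory steps also contribute a summable error, since $\sum_t\alpha_t\eta_t<\infty$. The Poisson equation for the chain of $\pi$ writes what remains as a bounded martingale difference plus a term $\psi(s_t)-\psi(s_{t+1})$. The first part has a convergent weighted sum because $\sum_t\alpha_t^2<\infty$. The second has one because the rates are monotone.

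Let $\Pi_t=\prod_{u<t}(1-\alpha_u\Lambda_u)>0$. It follows that $\log\Pi_t+\Lambda\sum_{u<t}\alpha_u$ converges, and that the tails

$$\tau_t=\sum_{u\ge t}\alpha_u(\Lambda_u\Gamma/\Lambda-\Gamma_u)$$

tend to zero. The sequence $y_t=x_t+\Gamma/\Lambda+\tau_t$ satisfies $y_{t+1}=(1-\alpha_t\Lambda_t)y_t+\alpha_t\Lambda_t\tau_t$. Hence, with a finite random constant $C$,

$$|y_t|\le\Pi_t|y_0|+C\sum_{u<t}\alpha_u|\tau_u|\exp\Big(-\Lambda\sum_{u<v<t}\alpha_v\Big)\to0.$$

So $x_t\to-\Gamma/\Lambda<-1$ for every $x_0$.

Let $x_t^0$ be the solution started at zero. Since $x_0=-\theta^*$, we have $x_t=x_t^0-\theta^*\Pi_t$. With probability one, $x_t^0<-1$ for all but finitely many $t$. Therefore the probability that $x_t<-1$ for all $t$ tends to one as $\theta^*\to\infty$. On this event the actual agent coincides with the auxiliary one. ■

To reach the threshold, the inequalities in Lemma 3 must be almost tight. This calls for a trace that is multiplied at each step by a random factor with mean $c$ and second moment one.

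*Theorem 3:* Let $\lambda\in[0,1]$ and $\hat\chi>\chi_\lambda$. There is a finite irreducible MDP with two actions and $\chi\le\hat\chi$, and a single feature that represents $V^*$, with the following property. With probability at least $1-\zeta$, the greedy action is the strictly worse one in every state at all times, and $V_t$ converges to a limit other than $V^*$.

*Proof:* Put

$$\sigma=\sqrt{1-c^2}=w/m,\qquad \xi=\frac{1+\sigma}c,\qquad p_0=\frac{1-\sigma}2,\qquad p_1=p_0+\frac{\chi'c}2,$$

where $\chi'$ is chosen below. Since $1/\xi=(1-\sigma)/c$, we have

$$p_0\xi+\frac{1-p_0}\xi=c,\qquad \frac{p_0}{1-p_0}=\xi^{-2},\qquad p_0(1-p_0)=\frac{c^2}4.\tag{14}$$

There are levels $k=0,\dots,N$. Write $k^+=\min(k+1,N)$ and $k^-=\max(k-1,0)$. A state is a pair $(j,k)$ of the previous and the current level, with $k\in\{j^+,j^-\}$. Action $i\in\{0,1\}$ leads to $(k,k^+)$ with probability $p_i$, and to $(k,k^-)$ otherwise. For this model,

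$$\chi=\max_{i}\frac{p_1-p_0}{\sqrt{p_i(1-p_i)}}.$$

At $\chi'=\chi_\lambda$ we have $p_1-p_0=\sigma(\gamma+\beta)/(2\gamma)\le\sigma=1-2p_0$. So $p_0<p_1\le1-p_0$, the maximum is attained at $i=0$, and it equals $\chi_\lambda$. By continuity we can fix $\chi'>\chi_\lambda$ such that $p_1<1$ and $\chi\le\hat\chi$. All policies are then irreducible.

Let $\pi$ always take action 0, let $\pi'$ always take action 1, and define

$$\phi(j,k)=\xi^k-\beta\xi^j,\qquad Z(j,k)=\xi^k.$$

The trace telescopes to $z_t=Z(s_t)-\beta^{t+1}\xi^{j_0}$, where $j_0$ is the first component of $s_0$. This is condition 2 of Lemma 4. Condition 1 holds because

$$G(j,k)=\gamma(p_1-p_0)(\xi^{k^+}-\xi^{k^-})>0.$$

For $0<k<N$ this equals $\gamma\chi'\sigma\xi^k$.

It remains to compare $\Gamma$ with $\Lambda$. In the stationary chain of $\pi$,

$$\Lambda=m\,E\{Z(s_t)^2\}-(\gamma+\beta)E\{Z(s_t)Z(s_{t+1})\}>0.$$

By (14) and detailed balance, level $k$ has stationary probability proportional to $\xi^{-2k}$. So every level contributes the same share $1/(N+1)$ of $E\{Z^2\}$. At interior levels $P_\pi Z=cZ$. At the two end levels the ratios $P_\pi Z/Z$ and $G/Z$ are bounded independently of $N$. Hence, as $N\to\infty$,

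$$\frac\Lambda{E\{Z^2\}}\to m(1-c^2)=w\sigma,\qquad\frac\Gamma{E\{Z^2\}}\to\gamma\chi'\sigma.$$

Since $\gamma\chi'>w$, we have $\Gamma>\Lambda$ for large $N$. Lemma 4 completes the proof. ■

In this example every state is visited infinitely often, the model is exact and the feature is perfect. Exploration with $\eta_t=1/(t+1)$ does not remove the failure.

*Corollary 1:* Let $0\le\lambda'<\lambda\le1$. There is a finite MDP with a single feature on which TD($\lambda'$) converges to $V^*$ with probability one from every initial weight. On the same MDP, TD($\lambda$) started at zero keeps the worst policy as its greedy policy forever, with probability at least $1-\zeta$.

*Proof:* Choose $\chi_\lambda<\hat\chi<\chi_{\lambda'}$ and apply Theorems 3 and 2. ■

Finally, for TD(0) the condition $\gamma\omega<1$ is sharp for each individual transition model.

*Theorem 4:* Let $\lambda=0$ and $\eta_t=0$. For every finite irreducible model with $\gamma\omega>1$, there are rewards and a single feature that represents $V^*$ with the following property. With probability at least $1-\zeta$, the agent follows one suboptimal policy forever, and $V_t$ converges to a limit other than $V^*$.

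*Proof:* Let $\pi$ and $f$ attain the maximum in (3), and put $\phi=Z=f$. Let $\pi'(s)$ maximize $P_af(s)$, with $\pi'(s)=\pi(s)$ whenever possible. Conditions 1 and 2 of Lemma 4 hold. So does condition 3, because

$$\Lambda\ge(1-\gamma)\sum_s\mu_\pi(s)f(s)^2,\qquad\Gamma-\Lambda=(\gamma\omega-1)\sum_s\mu_\pi(s)f(s)^2.$$

As $\Gamma>0$, the function $G$ is not zero and $\pi$ is suboptimal. Apply Lemma 4 with $\zeta/2$.

Give each remaining action the reward $\theta^*(\phi(s)-\gamma\phi(s'))-B$ with $B>0$, which leaves $V^*$ unchanged. Such an action is not greedy while $B>2|x_t|+\max_sG(s)$. On the event of Lemma 4 the sequence $x_t$ is bounded. For large $B$ we therefore lose at most a further probability $\zeta/2$. ■

## V. Conclusion

We have determined how much influence actions may have before greedy Model-Based TD(λ) with linear features loses its guarantee. The boundary is

$$\gamma^2\chi^2=(1-\gamma^2)(1-\gamma^2\lambda^2).$$

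Below it, the loss is controlled by the approximation error. Above it, a perfect feature does not prevent convergence to the worst policy. For TD(0), the algorithm studied in [1], the critical discount factor of a finite irreducible model is $1/\omega$.

Longer traces improve the bound on the value error, but they shrink the class of problems on which control is guaranteed to succeed. This is a worst-case statement, and a large $\lambda$ may still be preferable on a given problem. We have not treated the boundary cases $\chi=\chi_\lambda$ and $\gamma\omega=1$, and we do not claim that the constants in Theorem 1 are optimal. It remains open whether, for rapidly mixing problems with centered rewards, the mixing rate can take the place of $1-\gamma$.
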